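\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SL}{\operatorname{SL}}

\begin{document}

\title{Universal Groups of Higher Rank Semigroups\\ over $p$-adic Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
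\maketitle

\begin{abstract}
Let $G$ be a simply connected, absolutely almost simple, isotropic group over
a finite extension of $\mathbb{Q}_p$, and $\cS$ a proper subsemigroup of $G$
with non-empty interior. We ask which group is presented by the multiplication
table of $\cS$. Assume that the translation vectors of the elements of $\cS$
on the Euclidean building do not all lie on one ray. We prove that this group
is then the quotient of $\tG\times\Lambda(\cS)$ by a finite central subgroup.
Here $\tG$ is the metaplectic cover of $G$, and $\Lambda(\cS)$ is a finitely
generated, virtually abelian group, which we compute from the cross-ratios of
the invariant control sets of $\cS$ and $\cS^{-1}$. It follows that such an
$\cS$, as an abstract semigroup, determines the field and the algebraic group.
The assumption cannot be dropped from the description: for every rational ray
there is an open semigroup, with translation vectors on that ray, whose
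multiplication table presents an HNN extension of a compact group.
\end{abstract}

\tableofcontents

\section{Semigroups and Their Universal Groups}

This text is about how much of a simple group over a local field can be
recovered from one of its semigroups. The answer is expressed in terms of the
control sets of the semigroup on a flag manifold. We first fix the terminology.

Throughout, $k$ is a finite extension of $\mathbb{Q}_p$, $\mathbf{G}$ is a
simply connected, absolutely almost simple, isotropic $k$-group, and
$G=\mathbf{G}(k)$. The letter $\cS$ always denotes a subsemigroup of $G$ with
non-empty interior.

\begin{definition}
The \textbf{universal group} $F(\cS)$ is the group with one generator
$\iota(s)$ for each $s\in\cS$ and relations $\iota(s)\iota(s')=\iota(ss')$.
We denote by $\Lambda(\cS)$ the kernel of the natural homomorphism
$\pi:F(\cS)\to G$.
\end{definition}

The homomorphisms from $\cS$ to a group are the same as those from $F(\cS)$.
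So, when $\cS$ generates $G$, the group $\Lambda(\cS)$ measures the
obstruction to extending them to $G$. No continuity is assumed.

Each $g\in G$ has a \textbf{translation vector} $\lambda(g)$ on the Euclidean
building, also called its Jordan projection. It lies in a closed Weyl chamber.

\begin{definition}
The \textbf{rank} of $\cS$ is the dimension of the space spanned by
$\lambda(\cS)$. We say that $\cS$ has \textbf{higher rank} if its rank is at
least two.
\end{definition}

The rank is the dimension of Benoist's limit cone. Over $\mathbb{R}$ it would
always equal the rank of the group, but over $k$ every value up to that rank
occurs \cite[5.3]{Be}.

For real Lie groups the question has been studied with covering spaces. The
free group on a generating Lie semigroup is the largest covering group to
which the semigroup lifts, and Neeb \cite{Ne} showed that its fundamental
group is the image of that of the semigroup. Do Rocio and Santana \cite{RS}
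extended this to a wider class of semigroups in semisimple groups, using the
homotopy type found by San Martin and Santana \cite{SS}. See \cite{KL} for a
related extension problem. These arguments use paths, and $G$ is totally
disconnected. Over local fields, Firer and Miranda \cite{FM} studied the
control sets of $\cS$, following San Martin and Tonelli \cite{ST}. We know of
no earlier work on $F(\cS)$ in this setting.

To state the answer, let $1\to\mu\to\tG\to G\to1$ be the universal topological
central extension, or \textbf{metaplectic cover}. Its kernel is finite. A
tilde denotes inverse images in $\tG$. We shall attach to $\cS$ a pair of
opposite parabolic subgroups $P=MN$, $P^-=MN^-$ and an open subgroup
$L\subset M$, with $\cS\subset N^-LN$ (Theorem \ref{cell}). The sets of
transitivity of the invariant control sets of $\cS$ in $G/P$ and of $\cS^{-1}$
in $G/P^-$ are parametrized by subsets $C^-\subset N^-$ and $C^+\subset N$.
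The groups $N$ and $N^-$ lift canonically to $\tG$. For $u\in C^+$ and
$v\in C^-$, the product $uv$ lies in $N^-\tL N$, and we call its component in
$\tL$ the \textbf{cross-ratio} $c(u,v)$.

\begin{theorem}\label{main}
Let $\cS\neq G$ have higher rank, and let $X$ be the normal subgroup of $\tL$
generated by the cross-ratios. Then
\[
\Lambda(\cS)\simeq\tL/X,\qquad
F(\cS)\simeq\bigl(\tG\times\tL/X\bigr)\big/\{(\zeta,\zeta X):\zeta\in\mu\}.
\]
The group $\Lambda(\cS)$ is finitely generated and its center has finite index.
\end{theorem}

As a consequence, a semigroup of higher rank determines $k$ and $\mathbf{G}$
(Corollary \ref{iso}). The whole metaplectic cover can occur inside $F(\cS)$
(Proposition \ref{meta}). At the other extreme, there are proper semigroups of
$\SL_n(k)$, $n\geq3$, whose multiplication table is a presentation of
$\SL_n(k)$ (Proposition \ref{sln}). In rank one $\Lambda(\cS)$ can be a
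non-abelian free group (Proposition \ref{hnn}). We do not determine $F(\cS)$
for a general semigroup of rank one.

Section \ref{alg} collects the facts that we quote. Section \ref{etale} proves
a monodromy theorem, in which two commuting hyperbolic elements take the place
of connectedness. Section \ref{bruhat} constructs $P$ and $L$, and Section
\ref{univ} proves Theorem \ref{main} and its consequences. The results of
\cite{FM} are not used. In particular we do not use regular hyperbolic
elements, which an unbounded open semigroup may lack (Section \ref{one}).

\section{Algebraic Groups over $p$-adic Fields}\label{alg}

Our general references for this section are \cite{BT1}, \cite[Chapter I]{Ma}
and \cite{Ti}.

\subsection{Split elements and root groups}

Fix a uniformizer $\varpi$ of $k$ and put $q=|\varpi|^{-1}$. For a
cocharacter $\nu$ of $\mathbf{G}$ defined over $k$, put
$a_\nu=\nu(\varpi^{-1})$. We call these elements \textbf{split}. Commuting
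split elements lie in a common split torus, and then
$a_\nu a_{\nu'}=a_{\nu+\nu'}$. They are \textbf{independent} if $\nu$ and
$\nu'$ are linearly independent. An element is \textbf{compact} if it lies in
a compact subgroup.

For an element $h$ of any topological group, we write
\[
N(h)=\{x:h^{-n}xh^{n}\to1\text{ as }n\to+\infty\},\qquad N^-(h)=N(h^{-1}).
\]
If $a\in G$ is split and $M(a)$ is its centralizer, then $M(a)N(a)$ and
$M(a)N^-(a)$ are opposite parabolic subgroups. They are proper if $a\neq1$.
The \textbf{open cell} $N^-(a)M(a)N(a)$ is open and dense in $G$, and it is
homeomorphic to the product of its three factors.

Let $A$ be the group of points of a maximal split torus, $Z$ its centralizer,
$\cN$ its normalizer and $W=\cN/Z$. The group $W$ acts irreducibly on the
rational cocharacters of $A$. The kernel $Z_c$ of the action of $\cN$ on the
apartment of $A$ is a compact subgroup of $Z$. By a root we mean a
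non-divisible root $\alpha$, and its root group $U_\alpha$ includes
$U_{2\alpha}$. Put $G_\alpha=\langle U_\alpha,U_{-\alpha}\rangle$ and
$Z_\alpha=Z\cap G_\alpha$. We use the following facts.

\begin{description}
\item[(F1)] The reflection $s_\alpha$ has representatives $n\in\cN\cap
G_\alpha$. Each of them acts on the apartment as an affine reflection, and
\[
G_\alpha=Z_\alpha U_\alpha\sqcup U_\alpha nZ_\alpha U_\alpha
=nZ_\alpha U_\alpha\sqcup U_{-\alpha}Z_\alpha U_\alpha .
\]
Moreover $a_{j\alpha^\vee}\in G_\alpha$ for some $j\geq1$.

\item[(F2)] Let $H$ be the group of points of an isotropic, almost $k$-simple
group. The unipotent radicals of two opposite proper parabolic subgroups
generate a subgroup $H^+$ which does not depend on their choice and has finite
index \cite[\S6]{BT2}. Every unbounded open subgroup of $H$ contains $H^+$
\cite{Pr1}. By Platonov's theorem, $G^+=G$ \cite[I.2.3]{Ma}, and this group is
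perfect.

\item[(F3)] Every $g\in G$ has a power $g^e=ac$, $e\geq1$, with $a$ split and
$c$ compact, both in the Zariski closure of $\langle g\rangle$
\cite[2.4]{Be}. If $a$ is conjugate to $a_\nu$ with $\nu$ dominant, then
$\lambda(g)=\nu/e$.

\item[(F4)] There is a topological central extension $\tG$ of $G$, with finite
kernel $\mu$ and dense commutator subgroup, which admits a continuous
homomorphism over $G$ to every locally compact, second countable central
extension of $G$ \cite{Mo,De,PR}. The kernel is isomorphic to the group of
roots of unity of $k$ \cite{Pr2}.
\end{description}

\subsection{Open semigroups and open subgroups}

\begin{lemma}\label{jordan}
Let $M$ be the centralizer of a split element, $\mathcal{T}$ an open
subsemigroup of $M$, and $g\in\mathcal{T}$. In (F3) one can choose $e$ so that
$a\in\mathcal{T}$. If $g$ is compact, then $g^{-1}\in\mathcal{T}$.
\end{lemma}

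\begin{proof}
Let $g^e=ac$. There are arbitrarily large $n$ with $c^{-n}$ as close to $1$ as
we wish, and then $a^n=(gc^{-n})g^{en-1}\in\mathcal{T}$. If $g$ is compact,
use $g^{-1}=(gg^{-n})g^{n-2}$ in the same way.
\end{proof}

\begin{lemma}\label{open}
If $a\neq1$ is split, any open subgroups $N_0\subset N(a)$ and
$N_0^-\subset N^-(a)$ generate an open subgroup of $G$. The commutator
subgroup of an open subgroup $K\subset G$ is open.
\end{lemma}

\begin{proof}
The group generated by $N_0$ and $N_0^-$ is Zariski dense. Hence the
conjugates of $\operatorname{Lie}N(a)$ under it span a non-zero ideal of the
Lie algebra $\mathfrak{g}$, that is, all of $\mathfrak{g}$. The product map of
finitely many conjugates of $N_0$ is therefore a submersion at the identity.
Similarly the spaces $(\Ad g-1)\mathfrak{g}$, $g\in K$, span $\mathfrak{g}$.
So $(x_i)\mapsto\prod_i[g_i,x_i]$ is a submersion at the identity for suitable
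$g_i\in K$.
\end{proof}

\begin{lemma}\label{levi}
Let $M$ be the centralizer of a split element and $L$ an open subgroup of $M$.
Let $L_s$ be the group of split elements of $L$ which are central in $M$. It
is free abelian of finite rank, and:
\begin{enumerate}
\item if $X$ is an open normal subgroup of $L$, then $XL_s$ has finite index
in $L$;
\item if every split element of $L$ is in $L_s$, then $L/L_s$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
The split elements of the center $Z_M$ of $M$ form a cocompact lattice in
$Z_M$. So $L_s$ is a cocompact lattice in the open subgroup $L\cap Z_M$.

Let $\prod M_i$ be the group of points of the adjoint group of $M$, written as
a product of $k$-simple factors. The map $M\to\prod M_i$ is open and has
kernel $Z_M$. Let $L_i$ be the projection of $L$ to $M_i$. If $L_i$ is
unbounded, it contains $M_i^+$. By Lemma \ref{jordan}, $L$ then contains a
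split element $b$ with non-trivial image in $M_i$. This is impossible under
the hypothesis of (2), so in that case all $L_i$ are compact, which proves (2).

In (1), $X$ is open and normalized by $b$, so it contains $N(b)\cap M$ and
$N^-(b)\cap M$. By (F2) its image in $\prod M_i$ contains $M_i^+$, for every
$i$ with $L_i$ unbounded. Being open, this image has finite index in
$\prod L_i$. So $XL_s$ is open and cocompact in $L$.
\end{proof}

\section{\'Etale Groups}\label{etale}

The closest work to this section is that of Benoist and Quint \cite{BQ}. They
consider $p$-adic Lie groups in which a one-parameter subgroup is determined
by its derivative, and find finite covers of semisimple groups inside them. We
cannot assume this property of $F(\cS)$, and we use two commuting elements
instead. The lifting in Lemma \ref{lift} is essentially
\cite[Lemma 4.1]{BQ}. Groups generated by contraction groups are studied in
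general in \cite{CRW}. The last step in the proof of Theorem \ref{mono} is
Steinberg's Bruhat argument for centrality \cite{St,De}.

\begin{definition}
An \textbf{\'etale group} over $G$ is a topological group $H$ with a
homomorphism $\pi:H\to G$ which maps some open subgroup of $H$
homeomorphically onto an open subgroup of $G$. An element $h\in H$ is
\textbf{hyperbolic} if $\pi(h)$ is split and different from $1$. In that case
we put $\Gamma(h)=\langle N(h),N^-(h)\rangle$.
\end{definition}

The kernel of $\pi$ is discrete, but it need not be central.

\subsection{Lifting the unipotent radicals}

\begin{lemma}\label{lift}
Let $h\in H$ be hyperbolic and $a=\pi(h)$.
\begin{enumerate}
\item The map $\pi:N(h)\to N(a)$ is bijective.
\item The group $\Gamma(h)$ is the smallest open subgroup of $H$ normalized by
$h$. It is perfect and $\sigma$-compact, and it maps onto $G$.
\item An element of $\ker\pi$ which normalizes $N(h)$ and $N^-(h)$ centralizes
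$\Gamma(h)$.
\item If $h'$ is hyperbolic and commutes with $h$, then
$\Gamma(h')=\Gamma(h)$, and each element of $N(a)\cap N(\pi(h'))$ has the same
lift in $N(h)$ and in $N(h')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map is injective because $\ker\pi$ is discrete and normal. Let
$\sigma$ be the local inverse of $\pi$. For $x$ near $1$ we have
$h^{-1}\sigma(x)h=\sigma(a^{-1}xa)$. Take a small compact open subgroup
$N_0\subset N(a)$ with $a^{-1}N_0a\subset N_0$. Then $\sigma(N_0)\subset
N(h)$, and $\bigcup_n h^n\sigma(N_0)h^{-n}$ maps onto $N(a)$.

(2) By the proof of (1), Lemma \ref{open} and (F2), $\Gamma(h)$ is
$\sigma$-compact and open, and maps onto $G$. An open subgroup normalized by
$h$ clearly contains $N(h)$ and $N^-(h)$. By Lemma \ref{open} this applies to
the commutator subgroup of $\Gamma(h)$.

(3) This follows from the injectivity in (1).

(4) Each of $h,h'$ normalizes both $\Gamma(h)$ and $\Gamma(h')$, so these are
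equal by (2). The two lifts agree with $\sigma$ near $1$. Both carry
conjugation by $a$ to conjugation by $h$, and conjugation by $a^{-1}$
contracts $N(a)\cap N(\pi(h'))$. Hence they agree everywhere.
\end{proof}

The group $\tG$ is \'etale. If $h\in\tG$ is hyperbolic, then
$\Gamma(h)\mu=\tG$. So $\Gamma(h)$ is an open normal subgroup with abelian
quotient, and
\begin{equation}\label{generate}
\Gamma(h)=\tG .
\end{equation}

\subsection{The monodromy theorem}

\begin{theorem}\label{mono}
Let $H$ be an \'etale group over $G$. Suppose that $h_1,h_2\in H$ commute and
that their images are independent split elements. Then $\Gamma(h_1)$ is a
finite central extension of $G$. More precisely, there is a continuous
surjective homomorphism $\rho:\tG\to\Gamma(h_1)$ over $G$.
\end{theorem}

\begin{proof}
Put $\Gamma=\Gamma(h_1)$. It suffices to show that $\Gamma\cap\ker\pi$ is
central in $\Gamma$. Indeed (F4) then gives $\rho$, which is onto because
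$\Gamma$ is perfect. The proof has three steps. We first pass to a quotient in
which centralizers embed in $G$. We then lift all the root groups, and finally
the Bruhat decomposition.

\medskip
(1) Replace $H$ by $\Gamma\langle h_1,h_2\rangle$, so that $\Gamma$ is normal.
Let $C$ be the centralizer of $\Gamma$ in $\ker\pi$. It is normal in $H$, and
$\overline{H}=H/C$ is \'etale over $G$. We must show that $\pi$ is injective
on the image $\overline{\Gamma}$ of $\Gamma$.

Call $\bar h\in\overline{H}$ \emph{good} if it is hyperbolic and
$\Gamma(\bar h)=\overline{\Gamma}$. If $h\in H$ is hyperbolic, Lemma
\ref{lift}(1) shows that $\Gamma(h)$ maps onto $\Gamma(\bar h)$. Thus
$\bar h_1$ is good. By Lemma \ref{lift}(4), a hyperbolic element which
commutes with a good one is good. We claim that
\begin{equation}\label{inj}
\text{$\pi$ is injective on the centralizer of every good element.}
\end{equation}
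Let $\bar h$ be good, with lift $h$. Since $\Gamma$ is open and normal,
$\Gamma(h)\subset\Gamma$. Hence $\Gamma=\Gamma(h)(C\cap\Gamma)$, and
$\Gamma=\Gamma(h)$ because $\Gamma$ is perfect. Now let $x\in\ker\pi$ satisfy
$xhx^{-1}=ch$ with $c\in C$. The elements $h$ and $ch$ induce the same
automorphism of $\Gamma$, and $\Gamma$ contains their contraction groups. So
$N(ch)=N(h)$ and $N^-(ch)=N^-(h)$, that is, $x$ normalizes $N(h)$ and
$N^-(h)$. By Lemma \ref{lift}(3), $x\in C$. This proves (\ref{inj}). From now
on we work in $\overline{H}$ and omit the bars.

\medskip
(2) Choose $A$ containing $\pi(h_1)$ and $\pi(h_2)$. For a good element $h$
over $A$, let $T_h$ be the group of elements which commute with $h$ and lie
over split elements of $A$. By (\ref{inj}) it embeds in $A$, so it is abelian.
Put $T=T_{h_1}$. Every $h\in T\setminus\{1\}$ is good and satisfies $T_h=T$:
we have $T\subset T_h$, and $T_h$ is an abelian group containing $h_1$.

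Write $T=\{t_\nu:\nu\in Y\}$, where $\pi(t_\nu)=a_\nu$ and $Y$ is a group of
cocharacters of $A$. It has rank at least two. Let $\alpha$ be a root which
does not vanish on $Y$. Choose $\nu\in Y$ with $\langle\alpha,\nu\rangle>0$,
and let $V_\alpha$ be the lift of $U_\alpha$ in $N(t_\nu)$. By Lemma
\ref{lift}(4) it does not depend on $\nu$. Put
$H_\alpha=\langle V_\alpha,V_{-\alpha}\rangle$.

Since $Y$ has rank at least two, there is $\eta\in Y\setminus\{0\}$ with
$\langle\alpha,\eta\rangle=0$. The element $t_\eta$ normalizes
$N(t_{\pm\nu})$, and $a_\eta$ centralizes $U_{\pm\alpha}$. Therefore $t_\eta$
centralizes $H_\alpha$. By (\ref{inj}),
\[
\pi:H_\alpha\to G_\alpha\quad\text{is an isomorphism.}
\]
By (F1), $T_{t_\eta}=T$ contains an element over $a_{j\alpha^\vee}$ for some
$j\geq1$. Thus $Y\otimes\mathbb{Q}$ contains $\alpha^\vee$ whenever $\alpha$
does not vanish on it. It is then $W$-invariant, and by irreducibility it is
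the whole space. So $V_\alpha$ and $H_\alpha$ are defined for every root.

Let $\hN$ be the normalizer of $T$. As $\pi(T)$ is Zariski dense in $A$, we
have $\pi(\hN)\subset\cN$. If $n\in\hN$ induces $w\in W$, then
$nt_\nu n^{-1}=t_{w\nu}$, and so $nV_\alpha n^{-1}=V_{w\alpha}$. An element of
$\hN\cap\ker\pi$ centralizes $T$, so it is trivial by (\ref{inj}).

Let $\hN_\alpha$ be the group of elements of $H_\alpha$ lying over $\cN$. They
commute with $t_\eta$, and their images permute the split elements of $A$.
Hence they normalize $T_{t_\eta}=T$, that is, $\hN_\alpha\subset\hN$. By (F1),
\begin{equation}\label{rankone}
H_\alpha=V_\alpha\hN_\alpha V_\alpha=V_\alpha\hN_\alpha V_{-\alpha}.
\end{equation}

\medskip
(3) Fix a regular $\nu\in Y$, use it to define the positive roots, and put
$V=N(t_\nu)$. Let $\alpha$ be a simple root and $V'$ the group generated by
the $V_\beta$ with $\beta>0$, $\beta\neq\alpha$. Since $V\simeq N(a_\nu)$, the
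group $V_\alpha$ normalizes $V'$ and $V=V_\alpha V'$. The group $\hN_\alpha$
also normalizes $V'$, and hence so does $H_\alpha$.

Given $n\in\hN$, one of the groups $n^{-1}V_{\pm\alpha}n$ is contained in $V$.
Using the corresponding equality in (\ref{rankone}), we get
\[
H_\alpha VnV=V'H_\alpha nV\subset V'V_\alpha\hN_\alpha nV\subset V\hN V .
\]
The groups $H_\alpha$ with $\alpha$ simple generate a group which contains
representatives of $W$ in $\hN$. It therefore contains all the $V_\beta$, and
so it contains $\Gamma(t_\nu)=\Gamma$. Consequently $\Gamma\subset V\hN V$.

Suppose that $\pi(vnv')=1$ with $v,v'\in V$ and $n\in\hN$. Then
$\pi(n)\in\cN\cap N(a_\nu)=\{1\}$, so $n=1$. Then $vv'=1$, because $\pi$ is
injective on $V$. Hence $\pi$ is injective on $\Gamma$.
\end{proof}

\section{Semigroups and the Open Cell}\label{bruhat}

The parabolic subgroup constructed here is the analogue of the flag type of a
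real semigroup \cite{ST}; compare the subgroup $W(\cS)$ of \cite{FM}.

Let $a\in\inte\cS$ be split. Such elements exist by Lemma \ref{jordan}. Define
\[
\Sigma_a=\bigcup_{n\geq0}a^{-n}(\inte\cS)a^{-n},\qquad L_a=\Sigma_a\cap M(a).
\]
The union is increasing. The set $\Sigma_a$ is open, and it contains $\cS$
because $\inte\cS$ is an ideal of $\cS$. The set $L_a$ consists of the
$m\in M(a)$ with $ma^n\in\inte\cS$ for large $n$. It is an open submonoid of
$M(a)$ containing $a^{\pm1}$, and $\Sigma_aL_a=\Sigma_a$. For $v\in N^-(a)$
and $u\in N(a)$ we have
\begin{equation}\label{absorb}
a^{n+1}vgu\,a^{n+1}=(av_n)(a^nga^n)(u_na),
\end{equation}
where $v_n=a^nva^{-n}$ and $u_n=a^{-n}ua^n$ tend to $1$. Therefore
\begin{equation}\label{invariant}
N^-(a)\,\Sigma_a\,N(a)=\Sigma_a .
\end{equation}

\subsection{Adapted elements}

\begin{definition}
A split element $a\in\inte\cS$ is \textbf{balanced} if $L_a$ is a group. It is
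\textbf{adapted} if, in addition, $\Sigma_a=N^-(a)L_aN(a)$.
\end{definition}

\begin{lemma}
Balanced elements exist.
\end{lemma}

\begin{proof}
We may assume that $\cS$ is open. Choose a split $a=a_\nu\in\cS$ whose
centralizer $M$ has minimal dimension. If $b\in\cS\cap M$ is split, then for
large $n$ the split element $a^nb\in\cS$ has centralizer $M\cap M(b)$. So $b$
is central in $M$. The cocharacters of these elements $b$ thus form an
additive semigroup $Y$.

Choose $\nu_1,\dots,\nu_d\in Y$ spanning the same rational vector space as
$Y$, where $\nu_1$ is a multiple of $\nu$ so large that
$a'=a_{\nu_1+\dots+\nu_d}$ has centralizer $M$. The monoid $L_{a'}$ is
generated by $\cS\cap M$ and $a'^{-1}$. The $a_{\nu_i}$ commute and their
product is a unit of $L_{a'}$, so they are units. Hence every $a_\eta$ with
$\eta\in Y$ has a power which is a unit, and is itself a unit.

Let $g\in\cS\cap M$. By Lemma \ref{jordan}, $g^e=a_\eta c$ with $\eta\in Y$
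and $c$ compact. Then $c\in L_{a'}$, and $c$ is a unit by the same lemma. So
$g$ is a unit, and $a'$ is balanced.
\end{proof}

\begin{theorem}\label{cell}
A balanced element whose centralizer has maximal dimension is adapted.
\end{theorem}

\begin{proof}
We may again assume that $\cS$ is open. Let $a=a_\nu$ be such an element, and
write $M,N,N^-,\Sigma,L$ for the objects attached to it. By (\ref{invariant})
it suffices to prove $\Sigma\subset N^-MN$. Suppose that this fails. In three
steps we construct a balanced element with a larger centralizer.

Choose $A$ containing $a$ and a system of simple roots for which $\nu$ is
dominant. Let $\Theta$ be the set of simple roots which vanish on $\nu$, and
$B,B^-$ the corresponding opposite minimal parabolic subgroups.

\medskip
(1) \emph{Reflections in $\Sigma$.} The set $\Sigma$ meets a cell $B^-wB$,
where a reduced word for $w$ involves a simple root $\alpha\notin\Theta$. If
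$w'$ is obtained by deleting the first or the last letter $s_\beta$ of this
word, then $B^-wB$ lies in the closure of $B^-w'B$. This is because a
representative of $s_\beta$ is a limit of elements of $U_{-\beta}ZU_\beta$.
Since $\Sigma$ is open, it therefore meets $B^-s_\alpha B$.

By (\ref{invariant}), $\Sigma$ contains an element $mnm'$, where $m,m'\in M$
and $n\in G_\alpha$ represents $s_\alpha$. Conjugating $A$ and $n$ by $m$,
which does not change $\nu$, we may assume that $nm_0\in\Sigma$ with
$m_0\in M$.

Take $t=a_{j\alpha^\vee}$ as in (F1) and $x\in U_{-\alpha}\setminus\{1\}$. By
(F1), $nx\in U_{-\alpha}zU_\alpha$ for some $z\in Z_\alpha$. The elements
$x_i=t^ixt^{-i}$ tend to $1$, and
\[
nx_i=t^{-i}(nx)t^{-i}\in U_{-\alpha}\,zt^{-2i}\,U_\alpha .
\]
For large $i$ we have $nx_im_0\in\Sigma$. As $U_{-\alpha}\subset N^-$ and
$U_\alpha\subset N$, this gives $zt^{-2i}m_0\in L$. Since $L$ is a group and
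$z$ commutes with $t$, we obtain $t^2\in L$ and $zm_0\in L$. In particular
$nz^{-1}=(nm_0)(zm_0)^{-1}$ is a representative of $s_\alpha$ in
$\Sigma\cap G_\alpha$.

Let $J$ be the connected component of $\alpha$ in the Dynkin diagram of
$\Theta\cup\{\alpha\}$. If $\beta\in\Theta$ is adjacent to $\alpha$, each of
$U_{\pm\beta}$ is contracted by $t^2$ or $t^{-2}$. Since $L$ is open in $M$,
it contains $G_\beta$, and so it contains some $a_{j\beta^\vee}$ with
$j\geq1$. Continuing along the diagram, we find $G_\beta\subset L$ for all
$\beta\in J\setminus\{\alpha\}$. So every $s_\beta$, $\beta\in J$, has a
representative in $\Sigma\cap G_\beta$.

\medskip
(2) \emph{Averaging.} Take a word in these representatives whose initial
segments represent all the elements of $W_J=\langle s_\beta:\beta\in
J\rangle$, and follow it by the reversed word. The letters act on the
apartment as involutions, so the product lies in the compact group $Z_c$.
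Repeating this word, we get a word $n_1\cdots n_r$ whose product $y$ is so
close to $1$ that $y^{-1}a\in\cS$. Let $w_l\in W_J$ be the image of
$n_1\cdots n_l$, with $w_0=1$. For all large $i_0,\dots,i_r$, the element
\[
a^{i_0}n_1a^{i_1}\cdots n_ra^{i_r}\cdot y^{-1}a
\]
lies in $\cS$. It is split, with cocharacter $\nu+\sum_l i_l\,w_l\nu$. Hence
there is $i\geq1$ such that $\cS$ contains the split element with cocharacter
$\sum_{w\in W_J}i_w\,w\nu$ whenever all the integers $i_w$ are at least $i$.

Put $\nu'=i\sum_{w\in W_J}w\nu$ and $a'=a_{\nu'}\in\cS$. The roots in $J$
vanish on $\nu'$ because it is $W_J$-invariant. The roots in $\Theta\setminus
J$ vanish on it because they are fixed by $W_J$. So $M'=M(a')$ contains $M$
and has larger dimension.

\medskip
(3) \emph{The element $a'$ is balanced.} For $w\in W_J$ we have
$a'a_{w\nu}\in\cS$, so $a_{w\nu}\in L_{a'}$. The product of the $i$-th powers
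of these elements is $a'$, so they are units of $L_{a'}$. In particular $a$ is
a unit. The group of units is open in $M'$, so it contains $N\cap M'$ and
$N^-\cap M'$. It also contains $L$, which is a group generated, as a monoid,
by $\cS\cap M$ and $a^{-1}$.

Let $g\in\cS\cap M'$. After multiplying $g$ by a unit close to $1$, we may
assume that it lies in $\cS$ and in the dense subset
$(N^-\cap M')M(N\cap M')$ of $M'$. By (\ref{invariant}) its component in $M$
belongs to $L$, so $g$ is a unit. Thus $L_{a'}$ is a group, contrary to the
choice of $a$.
\end{proof}

From now on we fix an adapted element $a=a_\nu$, and write $M,N,N^-,L$ for the
groups attached to it, $P=MN$ and $P^-=MN^-$. Any adapted element will do, and
its positive powers are adapted and give the same groups. Every
$g\in\Sigma_a$ factors uniquely as
\[
g=v(g)\,m(g)\,u(g),\qquad v(g)\in N^-,\quad m(g)\in L,\quad u(g)\in N .
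\]

\subsection{The invariant control sets}

Put
\[
C^-=\{v(s):s\in\cS\},\qquad C^+=\{u(s):s\in\cS\}.
\]
Since $v(sa)=v(s)$ and $u(as)=u(s)$, these sets are the same for $\cS$ and for
$\inte\cS$. An \textbf{invariant control set} in a flag manifold is a
non-empty set $D$ with $\operatorname{cl}(\cS x)=D$ for all $x\in D$. Its
\textbf{set of transitivity} consists of the $x\in D$ with
$x\in(\inte\cS)x$.

\begin{proposition}
The semigroup $\cS$ has a unique invariant control set in $G/P$, whose set of
transitivity is $C^-P/P$. The same holds for $\cS^{-1}$ in $G/P^-$, with set
of transitivity $(C^+)^{-1}P^-/P^-$.
\end{proposition}

\begin{proof}
Let $x_0$ be the base point of $G/P$ and $D_0=C^-x_0=\cS x_0=(\inte\cS)x_0$.
For any $x$, the open set $(\inte\cS)x$ contains a point $vx_0$ with
$v\in N^-$. For large $n$, the element
$a^{n+1}v^{-1}=(a\cdot a^nv^{-1}a^{-n})a^n$ lies in $\cS$ and sends this point
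to $x_0$. So $D_0\subset(\inte\cS)x$ for every $x$. As $D_0$ is invariant, its
closure $D$ is the only invariant control set, and $D_0$ lies in the set of
transitivity.

Conversely, if $x\in D$ and $x\in(\inte\cS)x$, then $(\inte\cS)^{-1}x$ is a
neighborhood of $x$. It meets $D_0$, so $x\in D_0$. The second statement
follows because $a^{-1}$ is adapted to $\cS^{-1}$.
\end{proof}

\subsection{Semigroups of higher rank}

\begin{proposition}\label{flat}
If $\cS\neq G$ has higher rank, then $\inte\cS$ contains a split element which
commutes with $a$ and is independent of it.
\end{proposition}

\begin{proof}
If $a=1$, then $\cS=L$ is an open subgroup. It contains a non-trivial split
element by Lemma \ref{jordan}, so it equals $G$ by (F2). Hence $a\neq1$.

If some split $b\in L$ is independent of $a$, take $ba^n$ with $n$ large.
Otherwise Lemma \ref{levi}(2) gives $L=Qa^{\mathbb{Z}}$ with $Q$ compact. We
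show that $\cS$ then has rank one.

Take the Weyl chamber so that $\nu$ is dominant. There are irreducible
representations $E_i$ of $\mathbf{G}$ over $k$ whose highest weights $\chi_i$
span the rational characters of $A$, and the spectral radius of $g$ on $E_i$
is $q^{\langle\chi_i,\lambda(g)\rangle}$ \cite[2.5]{Be}. Let $p_i$ be the
spectral projection of $a$ on $E_i$ for its eigenvalue of largest modulus.
Then $p_igp_i=m(g)p_i$ for $g\in\Sigma_a$.

Choose a compact open subgroup $K$ with $aK\cup Ka\subset\inte\cS$, so that
$K\cS K\subset\Sigma_a$. Since $K$ acts irreducibly on $E_i$,
\[
\|f\|_i=\max_{x,y\in K}\|p_i\,xfy\,p_i\|
\]
is a norm on the vector space $\operatorname{End}E_i$. For $g\in\cS$, let
$j(g)$ be the largest integer $j$ such that the compact set $m(KgK)$ meets
$Qa^j$. As $\langle\chi_i,\nu\rangle\geq0$, we have
\[
\log_q\|g\|_i=j(g)\langle\chi_i,\nu\rangle+O(1)
\]
uniformly in $g\in\cS$. Apply this to $g=s^n$ and divide by $n$. The sequence
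$j(s^n)/n$ has a limit $r$, and
$\langle\chi_i,\lambda(s)\rangle=r\langle\chi_i,\nu\rangle$ for all $i$. So
$\lambda(s)\in\mathbb{R}\nu$ for every $s\in\cS$.
\end{proof}

\section{Universal Groups and Control Sets}\label{univ}

\begin{lemma}\label{top}
The natural map $F(\inte\cS)\to F(\cS)$ is an isomorphism. The group $F(\cS)$
has a topology for which it is \'etale over $G$ and $\iota$ is continuous on
$\inte\cS$.
\end{lemma}

\begin{proof}
Fix $t\in\inte\cS$. A homomorphism $\varphi$ from $\inte\cS$ to a group has at
most one extension to $\cS$, namely
\[
\varphi(s)=\varphi(t)^{-1}\varphi(ts)=\varphi(st)\varphi(t)^{-1}.
\]
The two expressions agree because
$\varphi(ts)\varphi(t)=\varphi(t)\varphi(st)$. The extension is a
homomorphism, since
$\varphi(s)\varphi(s')=\varphi(t)^{-1}\varphi(tss't)\varphi(t)^{-1}
=\varphi(ss')$. This proves the first statement, and we may assume that $\cS$
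is open.

Choose a compact open subgroup $K$ with $tK\cup Kt\subset\cS$, and put
$\sigma(x)=\iota(t)^{-1}\iota(tx)$ for $x\in K$. If $s,s',sx,xs'\in\cS$, then
$\iota(sx)\iota(s')=\iota(s)\iota(xs')$, that is,
$\iota(s)^{-1}\iota(sx)=\iota(xs')\iota(s')^{-1}$. Taking first $s=t$ and then
$s'=t$, we find
\[
\iota(xs')=\sigma(x)\iota(s')\quad\text{if }s',xs'\in\cS,\qquad
\iota(sx)=\iota(s)\sigma(x)\quad\text{if }s,sx\in\cS .
\]
So $\sigma$ is a homomorphism with $\pi\sigma=\mathrm{id}$. Moreover, for each
$s\in\cS$ and all $x$ near $1$, we have
$\iota(s)\sigma(x)\iota(s)^{-1}=\sigma(sxs^{-1})$. The images under $\sigma$
of the open subgroups of $K$ are therefore a basis of neighborhoods of $1$ for
a group topology, and it has the required properties.
\end{proof}

\subsection{The subgroup $\Lambda(\cS)$}

Let $\cS\neq G$ have higher rank. The commutator with a lift of $a$ is a
homomorphism $\tM\to\mu$. After replacing $a$ by a power, we may therefore fix
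a lift which is central in $\tM$, and we denote it by $a$ as well. We identify
$N$ and $N^-$ with the subgroups $N(a)$ and $N^-(a)$ of $\tG$. They are
normalized by $\tM$. They are the only homomorphic lifts of $N$ and $N^-$: two
lifts to a finite central extension differ by a homomorphism from a divisible
group to a finite one.

Each $g\in\widetilde{\Sigma}_a$ now factors uniquely as $v(g)m(g)u(g)$ with
$m(g)\in\tL$. If $s,s'\in\tS$, then $ss'\in N^-\tL N$, and hence
$u(s)v(s')\in N^-\tL N$. So the cross-ratio
\[
c(u,v)=m(uv)\in\tL\qquad(u\in C^+,\ v\in C^-)
\]
is defined, and
\begin{equation}\label{cocycle}
m(ss')=m(s)\,c\bigl(u(s),v(s')\bigr)\,m(s').
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $E=(\tG\times\tL/X)/\{(\zeta,\zeta X):\zeta\in\mu\}$. We construct a
surjection $F(\cS)\to E$ and then a left inverse of it. In the third step we
examine the kernel. By Proposition \ref{flat} and Lemma \ref{top} we may
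assume that $\cS$ is open.

\medskip
(1) By (\ref{cocycle}), $\delta(s)=m(s)X$ is a homomorphism $\tS\to\tL/X$. The
class of $(s,\delta(s))$ in $E$ depends only on the image of $s$ in $\cS$. We
obtain a homomorphism $\cS\to E$, and hence $\Phi:F(\cS)\to E$.

Let $E'$ be the subgroup of $\tG\times\tL/X$ generated by the pairs
$(s,\delta(s))$. For $v\in N^-$ near $1$ we have $va\in\tS$ and
$\delta(va)=\delta(a)$, so $(v,1)\in E'$. Conjugating by powers of
$(a,\delta(a))$ gives $N^-\times1\subset E'$. Similarly $N\times1\subset E'$,
and $\tG\times1\subset E'$ by (\ref{generate}). Since $\tS\cap\tM$ generates
the group $\tL$, we get $E'=\tG\times\tL/X$. So $\Phi$ is onto.

\medskip
(2) We also write $\iota$ for the composite $\tS\to\cS\to F(\cS)$. Put
$h=\iota(a)$ and $\Gamma=\Gamma(h)$. Commuting elements of $\cS$ have
commuting images in $F(\cS)$. Therefore Proposition \ref{flat}, Lemma
\ref{top} and Theorem \ref{mono} give a continuous surjection
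$\rho:\tG\to\Gamma$ over $G$. By uniqueness of lifts to the finite central
extension $\Gamma$, we have $\rho(N)=N(h)$ and $\rho(N^-)=N^-(h)$.

Define $d:\tS\to\Lambda(\cS)$ by
\[
\iota(s)=\rho(s)\,d(s).
\]
It is continuous with values in a discrete group, so it is locally constant.
If $d(s)$ centralizes $\Gamma$, then $d(ss')=d(s)d(s')$ for every $s'$.

Let $s\in\tS\cap\tM$. Then $\iota(s)$ commutes with $h$, so it normalizes
$N(h)$ and $N^-(h)$. So does $\rho(s)$. By Lemma \ref{lift}(3), $d(s)$
centralizes $\Gamma$. Thus $d$ is a homomorphism on $\tS\cap\tM$. As $a$ is
central in $\tM$, it extends to the homomorphism
\[
\bar d:\tL\to\Lambda(\cS),\qquad
\bar d(m)=d(ma^n)\,d(a)^{-n}\quad(n\text{ large}),
\]
whose image centralizes $\Gamma$.

Now let $s=vmu$ be any element of $\tS$, and apply (\ref{absorb}) in $\tG$
with $g=m$. For large $n$ the three factors on the right lie in $\tS$, and
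$d(av_n)=d(a)=d(u_na)$. Hence
\[
\iota(a^{n+1}sa^{n+1})=\rho(a^{n+1}sa^{n+1})\;\bar d(a^{n+1}ma^{n+1}).
\]
Cancelling $\iota(a)^{n+1}=\rho(a)^{n+1}\bar d(a)^{n+1}$ on the left and on
the right, we obtain
\begin{equation}\label{factor}
\iota(s)=\rho(s)\,\bar d(m(s)).
\end{equation}
So $d=\bar d\circ m$ has image centralizing $\Gamma$, and it is a homomorphism
on all of $\tS$. By (\ref{cocycle}), $\bar d$ is trivial on the cross-ratios,
and hence on $X$. For $\zeta\in\mu$, the equality $\iota(\zeta a)=\iota(a)$
gives $\rho(\zeta)\bar d(\zeta)=1$. Consequently
$(g,mX)\mapsto\rho(g)\bar d(m)$ defines a homomorphism $\Psi:E\to F(\cS)$. By
(\ref{factor}), $\Psi\Phi$ is the identity. So $\Phi$ is an isomorphism.

\medskip
(3) The map $mX\mapsto(1,mX)$ identifies $\tL/X$ with the kernel of $E\to G$.
So $\bar d$ induces an isomorphism $\tL/X\simeq\Lambda(\cS)$. Since $\bar d$
is locally constant, $X$ is open. By Lemma \ref{levi}(1), $\tL/X\mu$ has a
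finitely generated central subgroup of finite index. By Schur's theorem its
commutator subgroup is finite. Hence $\tL/X$ is finitely generated and has
finite commutator subgroup. The centralizer of each of its generators then has
finite index, and so does its center.
\end{proof}

\subsection{Homomorphisms and isomorphisms}

The first corollary is Theorem \ref{main} restated by means of the universal
property.

\begin{corollary}\label{hom}
Let $\cS\neq G$ have higher rank. Every homomorphism $\varphi$ from $\cS$ to a
group $H$ has the form
\[
\varphi(s)=\varphi_1(\tilde s)\,\varphi_2(m(\tilde s)X),
\]
where $\tilde s$ is any lift of $s$, and $\varphi_1:\tG\to H$ and
$\varphi_2:\tL/X\to H$ are homomorphisms with commuting images. All
homomorphisms from $\cS$ to groups extend to $G$ if and only if the
cross-ratios generate $\tL$ as a normal subgroup.
\end{corollary}

We combine this with a theorem of Borel and Tits \cite[Theorem (A)]{BT2}. Let
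$\mathbf{H}$ be an absolutely simple adjoint group over an infinite field
$k'$. Then every homomorphism $G\to\mathbf{H}(k')$ with Zariski dense image is
induced by a field embedding $f:k\to k'$ and a $k'$-isogeny
${}^f\mathbf{G}\to\mathbf{H}$.

\begin{corollary}\label{iso}
Let $\cS$ have higher rank.
\begin{enumerate}
\item With $\mathbf{H}$ and $k'$ as above, every homomorphism
$\cS\to\mathbf{H}(k')$ with Zariski dense image extends to $G$. It is thus
induced by a field embedding and an isogeny.
\item Let $k'$ be a finite extension of some $\mathbb{Q}_\ell$, $\mathbf{G}'$
a simply connected, absolutely almost simple $k'$-group, and
$\cS'\subset\mathbf{G}'(k')$ a semigroup with non-empty interior. Every
isomorphism of abstract semigroups $\varphi:\cS\to\cS'$ has the form
$\varphi(s)=\theta(s)\chi(s)$. Here $\theta$ is induced by isomorphisms
$f:k\to k'$ and ${}^f\mathbf{G}\to\mathbf{G}'$, and $\chi$ is a homomorphism
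to the center of $\mathbf{G}'(k')$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) We may assume $\cS\neq G$ and apply Corollary \ref{hom}. The images of
$\varphi_1$ and $\varphi_2$ commute and generate a Zariski dense subgroup, so
their Zariski closures are normal in $\mathbf{H}$. The second closure is
virtually abelian, and hence trivial. Then $\varphi_1(\tilde s)$ does not
depend on the lift, so $\varphi_1$ factors through $G$.

(2) Apply (1) to the composite of $\varphi$ with the map to the adjoint group.
As $\mathbf{G}$ and $\mathbf{G}'$ are simply connected, the isogeny lifts to
an isomorphism ${}^f\mathbf{G}\to\mathbf{G}'$. This defines $\theta$. The map
$\chi(s)=\theta(s)^{-1}\varphi(s)$ has central values, so it is a
homomorphism. The non-constant regular function $\operatorname{tr}\Ad$ maps
$\cS'$ into $f(k)$, and it is a submersion at some point of $\inte\cS'$. So
the subfield $f(k)$ is open in $k'$, and $f(k)=k'$.
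\end{proof}

\subsection{Two families of examples}

For a split element $a$ there are arbitrarily small compact open subgroups
with an \textbf{Iwahori factorization} $K=K^-K^0K^+$. The factors are the
intersections of $K$ with $N^-(a)$, $M(a)$ and $N(a)$, and they satisfy
$aK^-a^{-1}\subset K^-$ and $a^{-1}K^+a\subset K^+$. When $a$ is regular and
dominant, these inclusions can be arranged for all dominant $a_\nu$ at once
\cite[1.4.4]{Ca}.

\begin{proposition}\label{meta}
Suppose that $\mathbf{G}$ has $k$-rank at least two. Let $K$ be as in the last
sentence, and let $\cS$ be the union of the $Ka_\nu K$ with $\nu$ dominant. If
$K$ is small enough, then $\tG$ embeds in $F(\cS)$.
\end{proposition}

\begin{proof}
The factorization gives $Ka_\nu K=K^-K^0a_\nu K^+$ and
$Ka_\nu Ka_\eta K=Ka_{\nu+\eta}K$. So $\cS$ is a proper semigroup of higher
rank, and every regular dominant $a_\nu$ is adapted. We have $C^\pm=K^\pm$,
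and $L$ is generated by $K^0$ and the split elements of $A$.

For $K$ small, the local inverse $\sigma$ of $\tG\to G$ is defined on $K$ and
agrees on $K^\pm$ with the canonical lifts. Also $\sigma(K^0)$ commutes with
lifts of a basis of the lattice of split elements of $A$, so it is normal in
$\tL$. It contains the cross-ratios. Hence $X\subset\sigma(K^0)$ and
$X\cap\mu=\{1\}$, and Theorem \ref{main} gives the embedding.
\end{proof}

Now let $G=\SL_n(k)$. Let $\Omega$ and $\Omega^*$ be non-empty open subsets of
the projective space of $k^n$ and of its dual, such that $\ell(x)\neq0$ for
all $x\in\Omega$ and $\ell\in\Omega^*$. Their \textbf{compression semigroup}
is
\[
\cS=\{g\in G:g\Omega\subset\Omega,\ g^{-1}\Omega^*\subset\Omega^*\}.
\]
Fix $x_0\in\Omega$ and $\ell_0\in\Omega^*$, and let $R\subset k^\times$ be the
group generated by the classical cross-ratios
\[
\frac{\ell(x)\,\ell_0(x_0)}{\ell(x_0)\,\ell_0(x)},\qquad
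x\in\Omega,\ \ell\in\Omega^* .
\]

\begin{proposition}\label{sln}
If $n\geq3$, then $F(\cS)\simeq\SL_n(k)\times k^\times/R$. For suitable
$\Omega$ and $\Omega^*$ we have $F(\cS)=\SL_n(k)$.
\end{proposition}

\begin{proof}
Because both sets are open, no $\ell\in\Omega^*$ vanishes at a point of
$\operatorname{cl}\Omega$, and no $\ell\in\operatorname{cl}\Omega^*$ vanishes
at a point of $\Omega$. Take a basis with first vector $x_0$ and first
coordinate $\ell_0$, and let
$a=\operatorname{diag}(\varpi^{1-n},\varpi,\dots,\varpi)$.

Let $m\in M(a)$, and let $v\in N^-(a)$ and $u\in N(a)$ satisfy $vx_0\in\Omega$
and $\ell_0\circ u\in\Omega^*$. For large $j$, the element $vma^ju$ maps the
compact set $\operatorname{cl}\Omega$ close to $vx_0$, and its inverse maps
$\operatorname{cl}\Omega^*$ close to $\ell_0\circ u$. So it lies in
$\inte\cS$. Also $\ell_0(sx_0)\neq0$ for $s\in\cS$, so $\cS$ lies in the open
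cell. Thus a power of $a$ is adapted, $L=M$, and $C^-$ and $C^+$ parametrize
$\Omega$ and $\Omega^*$. Since $L$ contains the diagonal torus and $n\geq3$,
$\cS$ has higher rank.

The open normal subgroup $X$ of $\tM$ contains the lifts of the root groups of
$\SL_{n-1}(k)\subset M$, because these are contracted by elements of $\tM$.
The group $\mu$ is generated by Steinberg symbols, which are products of
elements of the lifts of any one pair of opposite root groups \cite{St,Mo}. So
$X$ contains the inverse image of $\SL_{n-1}(k)$. The quotient of $\tM$ by
this inverse image is $k^\times$, by means of the upper left entry. The image
of $c(u,v)$ is the upper left entry of $uv$, which is the classical
cross-ratio of $x=vx_0$ and $\ell=\ell_0\circ u$. Theorem \ref{main} now gives
the formula.

The group $R$ is open, and $k^\times$ has a finite set of topological
generators $r_i$. Take $x_i=(1,r_i-1,0,\dots,0)$ and
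$\ell_1=(1,1,0,\dots,0)$. If $\Omega$ is a small neighborhood of $x_0$ and the
$x_i$, and $\Omega^*$ is a small neighborhood of $\{\ell_0,\ell_1\}$, then
$R=k^\times$.
\end{proof}

\subsection{Semigroups of rank one}\label{one}

Finally we show that Theorem \ref{main} fails in rank one, in every group $G$
and along every rational ray of the closed Weyl chamber.

\begin{proposition}\label{hnn}
Let $a\neq1$ be split, let $K$ have an Iwahori factorization for $a$, and let
$\cS=\bigcup_{n\geq0}Ka^nK$. Then $\cS$ is an open semigroup with
$\lambda(\cS)=\{n\lambda(a):n\geq0\}$, and $F(\cS)$ is the HNN extension
\[
H=\langle K,\tau\mid\tau x\tau^{-1}=axa^{-1}\text{ for }x\in K\cap
a^{-1}Ka\rangle .
\]
The group $\Lambda(\cS)$ is free and non-abelian.
\end{proposition}

\begin{proof}
In $H$ we have $\tau K^-K^0\subset K^-K^0\tau$ and $K^+\tau\subset\tau K^+$.
So $K\tau^nK\tau^{n'}K=K\tau^{n+n'}K$, and
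$\widehat{\cS}=\bigcup_{n\geq0}K\tau^nK$ is a semigroup mapping onto $\cS$. If
$s\in Ka^nK$, then $s^j\in Ka^{nj}K$ for all $j\geq1$, which gives
$\lambda(s)=n\lambda(a)$. In particular $s$ determines $n$.

Suppose that $xa^ny=x'a^ny'$ with $x,y,x',y'\in K$. Then $z=yy'^{-1}$ belongs
to
\[
K\cap a^{-n}Ka^n=K^-K^0(a^{-n}K^+a^n).
\]
So $a^iza^{-i}\in K$ for $0\leq i\leq n$. It follows that
$\tau^nz\tau^{-n}=a^nza^{-n}=x^{-1}x'$ in $H$, that is,
$x\tau^ny=x'\tau^ny'$. Hence $\widehat{\cS}\to\cS$ is an isomorphism, and its
inverse gives a homomorphism $F(\cS)\to H$. The defining relations of $H$,
written as $\tau x=(axa^{-1})\tau$, hold in $\cS$ with $a$ in place of $\tau$.
They give the inverse homomorphism.

The group $\Lambda(\cS)$ meets the conjugates of $K$ trivially. So it acts
freely on the Bass--Serre tree of $H$, and it is free. It is non-trivial,
because $H$ maps onto both $G$ and $\mathbb{Z}$, and $G$ is perfect. If it
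were cyclic, its axis would be $H$-invariant. But $H$ is transitive on the
vertices, and the tree is not a line because $K\cap a^{-1}Ka\neq K$.
\end{proof}

When $a$ is singular, this open semigroup contains hyperbolic isometries but
no regular one. So the existence of regular hyperbolic elements asserted in
\cite[Section 5]{FM} needs an additional hypothesis. This is why Section
\ref{bruhat} works with arbitrary split elements.

\end{document}
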